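# A sharp frequency threshold for the Polak–Ribière–Polyak algorithm under the YWL line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Yang and Wang (J. Inequal. Appl. 2019:195) obtained $\liminf\|g_k\|=0$ for the Polak–Ribière–Polyak algorithm with the YWL line search, provided that a restriction on the step, called Case i, holds at every iteration. We determine how often this restriction is needed. Let $m(N)$ count the Case i iterations among the first $N$, and let uphill directions, if any occur, be searched backwards. If the objective is bounded below and has a Lipschitz gradient, then $\limsup m(N)\log N/N=\infty$ already implies $\liminf\|g_k\|=0$. This growth rate is sharp: for every $K$ there is a planar run with $m(N)\ge KN/\log N$ for large $N$ and with gradients bounded away from zero. If the objective is $C^2$ with a bounded level set and Case i fails only finitely often, we prove $\sum\|g_k\|^2<\infty$. Under the Kurdyka–Łojasiewicz property the iterates then converge. A $C^\infty$ example shows that $\|g_k\|\to0$ can fail when the number of exceptions tends to infinity, however slowly.

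**MSC:** 90C26; 90C30

**Keywords:** PRP method; Global convergence; YWL line search; Nonconvex functions; Counterexample

## 1 Introduction

We study the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. Starting from $d_1=-g_1$, the Polak–Ribière–Polyak (PRP) method [13, 14] computes
$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad d_{k+1}=-g_{k+1}+\beta_kd_k,\quad \beta_k=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.\tag{1.2}$$
A standard requirement on the step is the weak Wolfe–Powell (WWP) rule
$$f_{k+1}\le f_k+a\,g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad 0<a<\sigma<1.\tag{1.3}$$
This rule does not ensure convergence for nonconvex $f$. Counterexamples are due to Powell [16] and Dai [2], and Diao [6] has given one with unbounded iterates for arbitrary Wolfe constants.

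Positive results for general nonconvex functions change the formula or restrict the steps. Gilbert and Nocedal [7] replace $\beta_k$ by its positive part. Powell [15] assumes exact searches and $s_k\to0$. Grippo and Lucidi [8, 9] obtain stationarity of all accumulation points by adding acceptance tests to every line search. Zhou [18] and Zhou and Li [19] use non-descent backtracking rules, and the latter paper proves $\|g_k\|\to0$ and a local linear rate for its rule.

Yuan, Wei and Lu [17] introduced the YWL rule
$$f_{k+1}\le f_k+\delta g_k^Ts_k+\min\Big[-\delta_1g_k^Ts_k,\ \frac\delta2\|s_k\|^2\Big],\tag{1.4}$$
$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k+\min\big[-\delta_1g_k^Ts_k,\ \delta\|s_k\|^2\big],\tag{1.5}$$
where $0<\delta_1<\delta<1/2$ and $\delta<\sigma<1$. Iteration $k$ is in *Case i* if
$$\delta\|s_k\|^2\le-\delta_1g_k^Ts_k.\tag{1.6}$$

The result closest to ours is Theorem 2.1 of Li, Yang and Wang [10], which removes two side conditions from [17]. It assumes that $f\in C^2$ is bounded below with a Lipschitz gradient and a bounded level set, and that every iteration is in Case i. Its conclusion is $\liminf\|g_k\|=0$.

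The YWL rule does not enforce (1.6), so it matters how often (1.6) may fail. We have not found this question treated in the literature. Let $m(N)$ be the number of Case i iterations among the first $N$. Our results are the following.

- If $f$ is bounded below with a Lipschitz gradient, then $\limsup m(N)\log N/N=\infty$ implies $\liminf\|g_k\|=0$ (Theorem 2.1). Thus Case i may fail on a set of density one. Uphill directions are allowed and are searched backwards.
- If $f\in C^2$ has a bounded level set and $N-m(N)$ is bounded, then $\sum\|g_k\|^2<\infty$ (Theorem 2.2). This covers the hypotheses of [10]. The iterates have finite length under the Kurdyka–Łojasiewicz (KL) property, and converge R-linearly if the KL exponent at the limit is $1/2$. No sufficient descent or angle condition is assumed.
- Both requirements on the growth of $m(N)$ are sharp, already for $n=2$, for objectives in the class of [10], and for runs in which every direction is a descent direction (Theorems 3.1 and 3.2).

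Section 2 contains the algorithm and the convergence theorems. Section 3 constructs the examples, and Section 4 concludes.

## 2 PRP algorithm and global convergence

Once Case i is allowed to fail, $d_k$ need not point downhill. We therefore let $\alpha_k$ have either sign.

**Algorithm 1** (PRP with the YWL rule)

Step 1: Take $x_1\in\mathbb R^n$ and parameters $\delta,\delta_1,\sigma$ as above. Put $d_1=-g_1$ and $k=1$.

Step 2: Terminate if $g_k=0$.

Step 3: If $g_k^Td_k=0$, put $\alpha_k=0$. Otherwise take any $\alpha_k$ with $\alpha_kg_k^Td_k<0$ for which (1.4) and (1.5) hold.

Step 4: Form $x_{k+1}$ and $d_{k+1}$ by (1.2), increase $k$ by one, and return to Step 2.

When all directions are descent directions, this is the algorithm of [10] with zero tolerance. We consider infinite runs only, so $g_k\ne0$ for all $k$.

**Assumptions**

(A) $f$ is bounded below and $g$ is Lipschitz continuous on $\mathbb R^n$.

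(B) $f\in C^2$, and $L_0=\{x\mid f(x)\le f(x_1)\}$ is bounded.

The paper [10] assumes both (A) and (B). Each of our convergence theorems needs only one of them.

We use the notation
$$\gamma_k=\|g_k\|,\quad p_k=\frac{|g_k^Td_k|}{\|d_k\|},\quad t_k=\frac{\|d_k\|}{\gamma_k},\quad r_k=\frac{p_kt_k}{\gamma_k},\quad u_k=\frac{\|d_k+g_k\|}{\gamma_k},$$
with $p_k=0$ if $d_k=0$. Then $p_k\le\gamma_k$, $r_k\le t_k$ and $g_k^Ts_k=-p_k\|s_k\|$. With $\mu=\delta_1/\delta$, Case i is the inequality
$$\|s_k\|\le\mu p_k.\tag{2.1}$$

**Remark**

(1) Step 3 can always be carried out (compare [17]). Under either assumption $f$ is bounded below. Suppose $p_k>0$, and let $v=\pm d_k/\|d_k\|$ point downhill. The function
$$h(\lambda)=f(x_k+\lambda v)+\delta p_k\lambda-\int_0^\lambda\min[\delta_1p_k,\delta w]\,dw$$
has $h'(0)<0$ and tends to infinity, so it has a minimizer $\lambda>0$ on $[0,\infty)$. For $s_k=\lambda v$, the inequality $h(\lambda)<h(0)$ gives (1.4), and $h'(\lambda)=0$ gives (1.5).

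(2) The YWL rule implies (1.3) with $a=\delta-\delta_1$. The rest of this section uses only (1.3) and (2.1). Its results therefore also hold for the ordinary WWP rule, with Case i replaced by (2.1) for any fixed $\mu>0$.

**Lemma 2.1** *Let (A) or (B) hold. Then $\{\gamma_k\}$ is bounded, and there are $b,M>0$ with the following properties. For all $k$,*
$$f_k-f_{k+1}\ge bp_k^2,\qquad\text{and hence}\qquad P:=\sum_k p_k^2<\infty,\tag{2.2}$$
$$t_k\le1+u_k,\qquad u_{k+1}\le\frac{\|y_k\|}{\gamma_k}t_k,\qquad u_k\le\tfrac12\ \Rightarrow\ \gamma_k\le3p_k.\tag{2.3}$$
*If iteration $k$ is in Case i, then*
$$\|y_k\|\le Mp_k,\qquad u_{k+1}\le Mr_k.\tag{2.4}$$

*Proof* The iterates lie in $L_0$, and $g$ has a Lipschitz constant $L>0$ on the convex hull of $L_0$. The gradients are bounded by compactness under (B), and by $\gamma_k^2\le2L(f_k-\inf f)$ under (A).

If $p_k>0$, then (1.3) gives $(1-\sigma)p_k\|s_k\|\le y_k^Ts_k\le L\|s_k\|^2$. Hence
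$$f_k-f_{k+1}\ge ap_k\|s_k\|\ge a(1-\sigma)p_k^2/L,$$
which proves (2.2).

The first two parts of (2.3) follow from the triangle inequality and from $|\beta_k|\le\gamma_{k+1}\|y_k\|/\gamma_k^2$. If $u_k\le1/2$, then $-g_k^Td_k\ge\gamma_k^2/2$ and $\|d_k\|\le3\gamma_k/2$, which proves the third part. Finally, (2.1) and (2.3) give (2.4) with $M=L\mu$. □

Short steps make $\beta_k$ small, an observation used in [7, 10, 15]. Convergence conditions based on products of the $\beta_k$ appear in [3, 5]. The next proof combines these ideas with (2.2).

**Theorem 2.1** *Let (A) or (B) hold, and put*
$$\Theta=\limsup_{N\to\infty}\frac{m(N)\log N}{N}\in[0,\infty].$$
*Then every infinite run of Algorithm 1 satisfies*
$$\liminf_{k\to\infty}\|g_k\|\le3e^{-\Theta/2}\limsup_{k\to\infty}\|g_k\|.\tag{2.5}$$
*In particular, $\liminf\|g_k\|=0$ if $\Theta=\infty$.*

*Proof* We may suppose that $\liminf\gamma_k>0$ and $\Theta>0$. Take $0<\epsilon<\liminf\gamma_k$ and $\Gamma>\limsup\gamma_k$. By (2.2) there is $k_0$ such that $\epsilon\le\gamma_k\le\Gamma$ and $p_k<\epsilon/3$ for $k\ge k_0$. For these $k$, (2.3) gives $u_k>1/2$. So $T_k=1+u_k$ satisfies $\max\{1,t_k\}\le T_k\le3u_k$.

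For every $k\ge k_0$,
$$T_{k+1}\le1+\frac{2\Gamma}\epsilon T_k\le\frac{3\Gamma}\epsilon T_k.$$
If iteration $k$ is also in Case i, then (2.4) gives
$$T_{k+1}\le3u_{k+1}\le\frac{3Mp_k}\epsilon T_k.$$

Let $m\ge1$ be the number of Case i iterations in $[k_0,N]$, so that $m\ge m(N)-k_0$. By the arithmetic–geometric mean inequality, the product of the corresponding $p_k^2$ is at most $(P/m)^m$. With $C=9M^2P/\epsilon^2$ we obtain
$$1\le T_{N+1}\le T_{k_0}\Big(\frac{3\Gamma}\epsilon\Big)^N\Big(\frac Cm\Big)^{m/2}.$$
Taking logarithms,
$$m\log(m/C)\le2N\log(3\Gamma/\epsilon)+2\log T_{k_0}.$$

Let $0<\Theta'<\Theta$. There are infinitely many $N$ with $m\ge\Theta'N/\log N$, and along them the left side is at least $(\Theta'-o(1))N$. Thus $\Theta\le2\log(3\Gamma/\epsilon)$, that is, $\epsilon\le3e^{-\Theta/2}\Gamma$. Letting $\epsilon$ and $\Gamma$ tend to the lower and upper limits of $\gamma_k$ proves (2.5). □

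For example, Case i at the indices $\lceil j\sqrt{\log j}\,\rceil$, $j\ge2$, is sufficient, although these indices have density zero.

We now suppose that Case i fails only finitely often. The next lemma bounds $\gamma_k$ by directional derivatives at other iterations, and it takes the place of an angle condition.

**Lemma 2.2** *Let (B) hold, and let all but finitely many iterations be in Case i. Then there are $k_0$, $C>0$ and $\lambda\in(0,1)$ such that*
$$\gamma_k\le C\max_{k_0\le j\le k+2}\lambda^{k-j}p_j\qquad(k\ge k_0).\tag{2.6}$$

*Proof* By (2.1) and (2.2), $s_k\to0$. The Hessian is uniformly continuous on the convex hull of $L_0$, so
$$f_{k+1}-f_k=\tfrac12(g_k+g_{k+1})^Ts_k+o(\|s_k\|^2).$$
Together with (1.3) and (2.1), this gives $g_{k+1}^Ts_k\le(1-2a+o(1))p_k\|s_k\|$. Put $\bar\sigma=\max\{\sigma,1-a\}<1$. We can then choose $k_0$ so that every iteration $k\ge k_0$ is in Case i and satisfies
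$$|g_{k+1}^Td_k|\le\bar\sigma|g_k^Td_k|.$$
When $\alpha_k=0$, both sides vanish.

As in the analysis of strong Wolfe searches in [4], multiply the recursion for $d_{k+1}$ by $g_{k+1}$. For $k\ge k_0$ this yields
$$p_{k+1}\|d_{k+1}\|\le\gamma_{k+1}^2+\bar\sigma p_k|\beta_k|\|d_k\|\le\gamma_{k+1}^2+\bar\sigma p_k(\|d_{k+1}\|+\gamma_{k+1}).$$
Choose $R>1$ with $\omega:=\bar\sigma(R+1)/(R-1)<1$. If $r_{k+1}>R$, divide by $\|d_{k+1}\|$ and use $\gamma_{k+1}/t_{k+1}=p_{k+1}/r_{k+1}$ and $t_{k+1}\ge r_{k+1}$. The result is
$$r_{k+1}>R\quad\Rightarrow\quad p_{k+1}\le\omega p_k.\tag{2.7}$$

By (2.4), $|\gamma_{j+1}-\gamma_j|\le Mp_j$ for $j\ge k_0$. Put $T=\max\{1+MR,t_{k_0}\}$ and fix $k\ge k_0$.

*Case 1: $r_k\le R$.* Then $t_{k+1}\le T$. If $r_{k+1}\ge1/(2M)$, we have
$$\gamma_{k+1}=p_{k+1}t_{k+1}/r_{k+1}\le2MTp_{k+1}.$$
Otherwise $u_{k+2}\le1/2$, and so $\gamma_{k+2}\le3p_{k+2}$. Either way $\gamma_k\le C\max\{p_k,p_{k+1},p_{k+2}\}$, with $C$ independent of $k$.

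*Case 2: $r_k>R$.* Let $l\ge k_0$ be the least index such that $r_j>R$ for all $l\le j\le k$. Either $l=k_0$ or $r_{l-1}\le R$, so $t_l\le T$. Put $c_j=p_j/\gamma_j\le1$ and $h=k-l+1$. For $l\le j<k$ we have $t_{j+1}\le1+Mr_j\le(1+M)c_jt_j$. Therefore
$$1<r_k=c_kt_k\le T(1+M)^h\prod_{j=l}^kc_j.$$
Among the last $\lceil h/2\rceil$ indices of $[l,k]$, let $i$ have the largest $c_i$. Then $c_i^{\lceil h/2\rceil}\ge T^{-1}(1+M)^{-h}$, whence $c_i\ge T^{-1}(1+M)^{-2}$. Moreover $i-l\ge(k-l)/2$. By (2.7),
$$\gamma_k\le\gamma_i+M\sum_{j=i}^{k-1}p_j\le\Big[T(1+M)^2+\frac M{1-\omega}\Big]p_i,\qquad p_i\le\omega^{(k-l)/2}p_l.$$

The two cases prove (2.6) with $\lambda=\sqrt\omega$. □

Recall that $f$ has the *KL property* at $\bar x$ if there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$ with $\varphi(0)=0$ and $\varphi'>0$, such that
$$\varphi'(f(x)-f(\bar x))\,\|g(x)\|\ge1$$
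for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. Real analytic functions and semialgebraic $C^1$ functions have this property at every point. See [1] for these facts and for the standard finite-length argument, which we adapt in part (b).

**Theorem 2.2** *Let (B) hold, and let all but finitely many iterations of an infinite run of Algorithm 1 be in Case i.*

(a) *We have $\sum_k\|g_k\|^2<\infty$.*

(b) *If $f$ has the KL property at every accumulation point, then $\sum_k\|g_k\|<\infty$ and $\sum_k\|s_k\|<\infty$. Hence $x_k$ converges to a stationary point $x^*$.*

(c) *If, in the situation of* (b), *$f(x)-f(x^*)\le C_0\|g(x)\|^2$ near $x^*$ for some $C_0$, then $x_k\to x^*$ and $g_k\to0$ R-linearly.*

*Proof* Below, $C$ denotes constants independent of $k$ and $N$. Bound the maximum in (2.6), or its square, by the corresponding sum, and add the geometric series. This gives
$$\sum_{k=k_0}^N\gamma_k\le C\sum_{j=k_0}^{N+2}p_j,\qquad\sum_{k=k_0}^N\gamma_k^2\le C\sum_{j=k_0}^{N+2}p_j^2.\tag{2.8}$$
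Part (a) now follows from (2.2).

For (b), let $F_k=f_k-\lim_jf_j$. A zero step is followed by a steepest descent step, so $F_k>0$ for all $k$. The accumulation set is compact, and $f$ equals $\lim_j f_j$ on it. Cover it by finitely many KL neighborhoods, and let $\varphi$ be the sum of the associated functions. For large $k$, concavity gives
$$\varphi(F_k)-\varphi(F_{k+1})\ge\varphi'(F_k)(F_k-F_{k+1})\ge bp_k^2/\gamma_k.$$
Thus $\sum p_k^2/\gamma_k<\infty$. Put $X_N=\sum_{k=k_0}^Np_k$. The Cauchy–Schwarz inequality, (2.8) and the boundedness of $p_k$ give
$$X_N^2\le C\sum_{k=k_0}^N\gamma_k\le C(X_N+1).$$
So $\sum p_k<\infty$, and (2.1) and (2.8) yield (b).

For (c), put $S_k=\sum_{j=k_0}^k\lambda^{k-j}p_j^2$ and $E_k=F_{k+1}+\frac b2S_k$. From (2.2) and $S_{k+1}=\lambda S_k+p_{k+1}^2$ we get
$$E_k-E_{k+1}\ge\tfrac b2\big(p_{k+1}^2+(1-\lambda)S_k\big)\ge\tfrac b2(1-\lambda)S_{k+1}.$$
By (2.6), $\gamma_{k-1}^2\le CS_{k+1}$. For large $k$ we also have $F_{k+2}\le F_{k-1}\le C_0\gamma_{k-1}^2$, so $E_{k+1}\le CS_{k+1}$. Hence $E_k\ge(1+c)E_{k+1}$ for some $c>0$ and all large $k$. It follows that $S_k$, $p_k$, $\gamma_k$ and $\|s_k\|$ decay geometrically. □

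## 3 Sharpness results

Fix any admissible $\delta,\delta_1,\sigma$. The YWL rule usually accepts many steps, and the following statements concern particular choices of acceptable steps.

**Theorem 3.1** *Let $\nu\ge2$ be an integer, and let $K,\tau>0$. There are $f\in C^\nu(\mathbb R^2)$ satisfying (A) and (B), and an infinite run of Algorithm 1, such that*
$$m(N)\ge\frac{KN}{\log N}\quad\text{for all large }N,\qquad\inf_k\|g_k\|>0.$$
*Every iteration of this run satisfies $g_k^Td_k<0$ and $|g_{k+1}^Td_k|\le\tau|g_k^Td_k|$.*

Thus the threshold of Theorem 2.1 remains sharp when a strong Wolfe condition with any positive constant is added.

**Theorem 3.2** *Let $w(N)\to\infty$. There are $f\in C^\infty(\mathbb R^2)$ satisfying (A) and (B), and an infinite run of Algorithm 1 with $g_k^Td_k<0$ for all $k$, with the following property. For all large $N$, all but at most $w(N)$ of the first $N$ iterations are in Case i and have $\|g_k\|=1$.*

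One construction proves both theorems. We prescribe the gradients and directions first, then the iterates, and finally the objective. Orbits that approach a line go back to [2, 16]. Fitting an objective to a prescribed orbit is the method of [6, 11, 12], and disjoint bump corrections like ours are used in [11]. The additional task here is to insert many Case i steps. These need curvature bounded away from zero, which small corrections cannot supply.

Throughout, we take $0<\tau\le\min\{\sigma-\delta_1,1/10\}$, decreasing the given $\tau$ if necessary.

### 3.1 Gradients and directions

A *state* is a pair $(g,d)$ of plane vectors with $g^Td<0$, written as
$$d=De,\qquad e=(\cos\phi,\sin\phi),\qquad e^\perp=(-\sin\phi,\cos\phi),\qquad g^Te^\perp>0.$$
The number $D$ may have either sign. With $\gamma,p,t$ defined as in Section 2,
$$g=-\operatorname{sgn}(D)\,pe+\sqrt{\gamma^2-p^2}\,e^\perp.$$

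A *move* has data $\gamma'>q\ge0$. Put $\zeta=\operatorname{sgn}D$ if $\gamma'\ge\gamma$, and $\zeta=-\operatorname{sgn}D$ otherwise. Define
$$g'=-\zeta qe+\sqrt{\gamma'^2-q^2}\,e^\perp,\qquad d'=-g'+\beta d,\qquad\beta=\frac{\gamma'(\gamma'-\gamma\cos\chi)}{\gamma^2},\tag{3.1}$$
where $\chi$ is the angle between $g$ and $g'$. This $\beta$ is the PRP coefficient, and $\chi\le\arcsin(p/\gamma)+\arcsin(q/\gamma')$. Also
$$g'^Td=-q\|d\|\ \text{ if }\gamma'\ge\gamma,\qquad g'^Td=q\|d\|\ \text{ if }\gamma'<\gamma.\tag{3.2}$$
The move is *admissible* if $\zeta\beta D>0$.

**Lemma 3.1** *An admissible move produces a state with $D'=\zeta\|d'\|$ and $|\phi'-\phi|<\pi/2$. With $H=|\gamma'/\gamma-\cos\chi|\,t$, it satisfies*
$$H\le t'\le H+1,\qquad\max\{q,\gamma'/t'\}\le p'\le q+\gamma'/t',\tag{3.3}$$
$$\sin(\phi'-\phi)=-\frac{\zeta}{t'}\sqrt{1-(q/\gamma')^2}.\tag{3.4}$$

*Proof* Put $B=|\beta D|=\gamma'H$. Then
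$$d'=\zeta(B+q)e-\sqrt{\gamma'^2-q^2}\,e^\perp.$$
So $e'=d'/D'$ satisfies $e'^Te>0$ and (3.4). Moreover
$$g'^Te'^\perp=\det(d',g')/D'=\beta D\det(e,g')/D'>0.$$
Direct calculation gives
$$-g'^Td'=\gamma'^2+Bq,\qquad\|d'\|^2=B^2+2Bq+\gamma'^2.$$
These identities give descent and all of (3.3) except $p'\ge q$. That inequality follows from
$$(\gamma'^2+Bq)^2-q^2\|d'\|^2=(\gamma'^2-q^2)(\gamma'^2+2Bq)\ge0.\qquad\square$$

We use three kinds of move, always with $t\ge1$. The bounds below follow from (3.3).

- An *up move* goes from $\gamma=\eta\le1/100$ to $\gamma'=2$. It is admissible, and $t/\eta\le t'\le3t/\eta$.
- A *down move* has $\gamma'\le\gamma/2$. If $\cos\chi\ge5/6$, it is admissible and $t/3\le t'\le2t$. Only these moves change the sign of $D$.
- A *level move* has $\gamma=\gamma'=1$ and $q\le\tau p$. Here $1-\cos\chi=\|g-g'\|^2/2\ge(p-q)^2/2\ge p^2/3$. So it is admissible, and $t'\ge p^2t/3$. If $q=0$, then also $t'\le p^2t+1$.

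Call a state *opening of size $A$* if $\gamma=1$, $D=A>0$ and $p=1/A$. To start, take a unit vector $e_1$ and put $d_1=-g_1=\gamma_1e_1$ and $g_2=e_1^\perp$. The PRP formula gives $d_2=e_1/\gamma_1-e_1^\perp$. Thus $(g_2,d_2)$ is opening of size $\sqrt{1+\gamma_1^{-2}}$.

The remaining iterations form blocks numbered $j=j_0,j_0+1,\dots$, where $j_0$ will be large. Block $j$ begins at iteration $k_j$ with an opening state of size $A_j$. It consists of:

1. $4n_j+2$ *outer moves*, alternately down and up, to the gradient norms $\eta_j,2,\dots,\eta_j,2$;
2. one *entry move*, down from $2$ to $1$;
3. $l_j\ge1$ level moves, the last of which has $q=0$.

The number of down moves is even, so the last move produces an opening state. This state belongs to the next block. We use two choices of parameters.

**Design I** (for Theorem 3.1). Put
$$\kappa=3\nu+3,\quad Q=e^{8\kappa K},\quad\eta_j=\eta=\frac{\tau^4}{3Q},\quad\gamma_1=j_0^{-\kappa},\quad l_j=1,\quad\epsilon_j=j^{1-\kappa}.$$
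Outer and entry moves have $q=\tau p$. Let $n_j\ge0$ be the least integer for which $p^2t\ge j^\kappa$ after $4n_j+2$ outer moves.

**Design II** (for Theorem 3.2). Put $\gamma_1=2^{-j_0}$, $n_j=0$ and $\epsilon_j=2^{-j}$. Choose $l_j$ so that $w(N)\ge3j+4$ for all $N\ge l_j$. Outer moves have $q=0$, the entry move has $q=1/A_j$, and all level moves but the last have $q=\tau p$. The number $\eta_j\le2^{-j}$ is chosen in the next proof.

All implied constants below are independent of $j$ and $j_0$. A subscript $(i)$ denotes the state after $i$ moves of a block, and $i^*=4n_j+3$ refers to the state after entry.

**Lemma 3.2** *For large $j_0$, both designs are well defined and all moves are admissible. In block $j$, with $A=A_j$, the following statements hold.*

(a) *$A_j$ lies between two positive constant multiples of $j^\kappa$ in Design I, and $A_j\ge2^j$ in Design II. Hence $\sum_{i\ge j}1/A_i=O(\epsilon_j)$.*

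(b) *Outer and entry moves have $q/\gamma'=O(1/A)$, and*
$$0.98A\le t_{(1)}\le A+1,\qquad\sum_{i=2}^{i^*}\frac1{t_{(i)}}\le\frac{0.05}A,\qquad\sum_{i=0}^{i^*-1}p_{(i)}\le\frac{1.3}A.\tag{3.5}$$

(c) *Every state of the block has $p\le2/A$, and the sum of $1/t$ over the block is $O(1/A)$.*

(d) *In Design I the block has at most $(\log j)/(2K)+O(1)$ moves.*

*Proof* Statement (a) holds for $A_{j_0}$. We argue by induction on $j$, so $A$ may be assumed large.

We first show, move by move, that every outer or entry move starts with $t\ge A/3$ and $p\le1/A$. This is true at the opening state. Whenever it is true, $p/\gamma$ and $q/\gamma'$ are $O(1/A)$. In Design I the reason is that $\eta$ is fixed. In Design II it is that $p/\gamma=1/t$ and $q/\gamma'\in\{0,1/A\}$.

Hence $q<\gamma'$ and $\cos\chi=1-O(A^{-2})$, so the bounds for up and down moves apply. Formula (3.3) gives the bounds on $t_{(1)}$, and thereafter
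$$t_{(2i)}\ge\frac{t_{(1)}}{\eta_j(3\eta_j)^{i-1}},\qquad t_{(2i+1)}\ge\frac{t_{(2i)}}3\qquad(i\ge1).$$
Summing over the states constructed so far, up to entry, we find
$$\sum_{i\ge2}\frac1{t_{(i)}}\le\frac{4\eta_j}{(1-3\eta_j)t_{(1)}}\le\frac{0.05}A,\qquad\sum_{i\ge1}\frac{\gamma_{(i)}}{t_{(i)}}\le\frac{0.12}A.$$
An outer move has $p'\le\tau p+\gamma'/t'$. This preserves $p\le1/A$ and completes the move-by-move induction. It also bounds the last sum in (3.5) by $1.12/(0.9A)<1.3/A$. After entry, $p\le1.05/A$. This proves (b), and (c) up to entry, provided that $n_j$ is finite.

*Design I.* Put $V=p^2t$, so that $V_{(0)}=1/A$. Since $p\ge\gamma/t\ge\eta/t$, every outer or entry move satisfies
$$\tau p\le p'\le\tau p+6/t\le(\tau+6/\eta)p.$$
It therefore multiplies $V$ by a factor in $[\tau^2/3,C_1]$, where $C_1\ge1$ depends only on $\eta$ and $\tau$. A down move followed by an up move multiplies $V$ by at least $\tau^4/(3\eta)=Q>1$. So $n_j$ is finite. Also $n_j\ge1$, because $V_{(2)}\le C_1^2/A<j^\kappa$.

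The minimality of $n_j$ gives
$$Q^{2n_j-1}/A\le V_{(4n_j-2)}<j^\kappa,\qquad\tau^2j^\kappa/3\le V_{(i^*)}\le C_1^5j^\kappa.$$
The level move yields $V_{(i^*)}/3\le A_{j+1}\le V_{(i^*)}+1$. This proves (a) for $j+1$, with constants that do not depend on $A_j$. The first chain of inequalities gives
$$4n_j+4\le\frac{4\kappa\log j}{\log Q}+O(1),$$
which is (d).

*Design II.* After entry, $t\ge A/(9\eta_j)$. By (3.3) every level move starts with $p\ge\tau^{l_j}/A$. It therefore multiplies $t$ by at least $\tau^{2l_j}/(3A^2)$, a number independent of $\eta_j$.

Choose $\eta_j\le2^{-j}$ so small that $t\ge2l_jA$ after entry and after every level move. Then $A_{j+1}\ge2A_j$, and these states contribute $O(1/A)$ to the sum of $1/t$. Finally, $p'\le\tau p+1/(2A)$ preserves $p\le2/A$. □

### 3.2 Iterates and function values

By (3.4), and directly for $k=2$, we have $|\phi_k-\phi_{k-1}|\le\pi/(2t_k)$. By Lemma 3.2, the total variation of $\phi_k$ from block $j$ onwards is $O(\epsilon_j)$. Rotate all the vectors so that $\phi_k\to0$. Then $\phi_k=O(\epsilon_j)$ in block $j$.

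Put $\varrho=\delta_1/(2\delta)<1/2$, $x_2=\varrho g_2$ and $x_1=x_2-e_1$. Given $x_k$, let $z_k=x_k^Te_k^\perp$. We choose $x_{k+1}$ on the search line $\{x\mid x^Te_k^\perp=z_k\}$ as follows.

- After the $i$th outer move of block $j$, its first coordinate is $h_i+1/j+i/j^3$, where $h_1,h_2,\dots$ repeats the pattern $3,2,1,2$. We call it an *outer point*.
- After an entry or level move, $x_{k+1}=z_kg_{k+1}/\sqrt{1-q^2}$. We call these points and $x_2$ *central points*.

Since $z_{k+1}-z_k=x_{k+1}^T(e_{k+1}^\perp-e_k^\perp)$, induction gives $\|x_k\|\le4$ and $z_k=\varrho+O(\epsilon_{j_0})$ when $j_0$ is large. The same identity shows that $z_k$ has a limit $z_*$, and that $z_k=z_*+O(\epsilon_j)$ in block $j$. The second coordinate of $x_k$ is then also $z_*+O(\epsilon_j)$.

Consequently, central points equal $(0,\varrho)+o(1)$ and outer points equal $(h_i,\varrho)+o(1)$. Here $o(1)$ tends to zero as $j_0\to\infty$, uniformly in $k$.

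**Lemma 3.3** *For large $j_0$, every $s_k=x_{k+1}-x_k$ is a positive multiple of $d_k$, and every level move is in Case i. There are numbers $f_k$, equal to $\|x_k\|$ at central points, such that*
$$f_{k+1}\le f_k+\tfrac12g_k^Ts_k\quad\text{for all }k,\qquad f_k=z_*+O(\epsilon_j)\quad\text{in block }j.\tag{3.6}$$

*Proof* We have $s_1=e_1=d_1/\gamma_1$. In a block, $D$ starts positive. It changes sign on arrival near first coordinate $3$, on arrival near first coordinate $1$, and at entry. So outer and entry steps point along $d_k$.

For a level move we have $D>0$ and
$$x_k=-\xi e_k+z_ke_k^\perp,\qquad x_{k+1}=-\xi'e_k+z_ke_k^\perp,$$
where
$$\xi=\|x_k\|p_k=\frac{z_kp_k}{\sqrt{1-p_k^2}}>\frac{z_kq}{\sqrt{1-q^2}}=\xi'\ge0.$$
Thus $s_k$ points along $d_k$. Also $\|s_k\|\le\|x_k\|p_k\le2\varrho p_k$, which is (2.1). Moreover
$$\|x_k\|-\|x_{k+1}\|=\frac{(\xi-\xi')(\xi+\xi')}{\|x_k\|+\|x_{k+1}\|}\ge\tfrac12p_k\|s_k\|.\tag{3.7}$$

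For the other moves of block $j$, we use
$$z_{k+1}=z_k\cos(\phi_{k+1}-\phi_k)-(x_{k+1}^Te_k)\sin(\phi_{k+1}-\phi_k).$$
The first move has $\zeta=-1$ and $x_{k+1}^Te_k=3+o(1)$. By (3.4) and Lemma 3.2(b), it lowers $z$ by at least $(3-o(1))/A_j$. The remaining outer moves raise $z$ by at most $4(0.05)/A_j$ in total.

We also have $z_{k_j}\le\|x_{k_j}\|$ and $\|x_{k_j+i^*}\|=z_{k_j+i^*-1}+O(A_j^{-2})$. All these steps have length at most $3.1$. Hence (3.5) gives
$$\|x_{k_j}\|-\|x_{k_j+i^*}\|\ge\frac{2.5}{A_j}\ge\frac12\sum_{k=k_j}^{k_j+i^*-1}p_k\|s_k\|.\tag{3.8}$$

Put $f_k=\|x_k\|$ at central points and $f_1=f_2+1$. When $x_{k+1}$ is an outer point, put $f_{k+1}=f_k-\frac12p_k\|s_k\|$. The inequality in (3.6) holds by definition for the first step and for outer moves. It holds by (3.8) for entry moves, and by (3.7) for level moves.

The sequence $f_k$ is therefore decreasing, and $f_{k_j}=z_{k_j}(1-A_j^{-2})^{-1/2}=z_*+O(\epsilon_j)$. This proves the second part of (3.6). □

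### 3.3 The objective function

*Proof of Theorems 3.1 and 3.2* Fix a large $j_0$. Put $G_2=2$. Put $G_1=G_3=\eta$ in Design I, and $G_1=G_3=0$ in Design II. A partition of unity gives $\bar f\in C^\infty(\mathbb R^2)$ with
$$\bar f(x)=\begin{cases}\|x\|,&\|x-(0,\varrho)\|\le\varrho/2,\\ z_*+G_h(x^{(2)}-z_*),&\|x-(h,\varrho)\|\le1/4,\quad h=1,2,3,\\ f_1+g_1^T(x-x_1),&\|x-x_1\|\le1/4,\\ \|x\|^2,&\|x\|\ge10,\end{cases}$$
where $x^{(2)}$ is the second coordinate. These closed regions are disjoint, and the first avoids the origin. The function $\bar f$ has the prescribed value and gradient at $x_1$ and at every central point.

At an outer point of block $j$, put $a_k=f_k-\bar f(x_k)$ and $b_k=g_k-\nabla\bar f(x_k)$. Recall that $\phi_k$ and $x_k^{(2)}-z_*$ are $O(\epsilon_j)$. Together with (3.6), Lemma 3.2(c) and $\|g_k-\gamma_ke_k^\perp\|\le2p_k$, this gives
$$|a_k|+\|b_k\|=O(\epsilon_j).$$
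In Design II we have also used $\eta_j\le\epsilon_j$.

Block $j$ has $O(\log j)$ outer points. By the choice of first coordinates, each is at distance at least $j^{-3}$ from every other outer point of that block or a later one. The discs of radius $j^{-3}/3$ about the outer points are therefore disjoint, and they contain neither $x_1$ nor a central point.

Let $\psi$ be smooth, equal to one near the origin and supported in the unit disc. Define
$$f(x)=\bar f(x)+\sum_{j\ge j_0}\ \sum_{\substack{x_k\text{ outer}\\\text{in block }j}}\psi\big(3j^3(x-x_k)\big)\big[a_k+b_k^T(x-x_k)\big].$$
The terms of block $j$ have total $C^\nu$ norm $O(j^{3\nu}\epsilon_j\log j)$. In Design I this is $O(j^{-2}\log j)$, so $f\in C^\nu$. In Design II it is summable for every $\nu$, so $f\in C^\infty$.

In both designs $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$. Since $f\in C^2$ equals $\|x\|^2$ outside a disc, it satisfies (A) and (B).

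The directions obey the PRP formula and are descent directions, and the stepsizes are positive. Inequality (3.6) implies (1.4), because $\delta<1/2$. By (3.2) and $g_2^Td_1=0$,
$$g_{k+1}^Ts_k\ge\tau g_k^Ts_k\ge(\sigma-\delta_1)g_k^Ts_k,$$
which implies (1.5). Both designs are therefore runs of Algorithm 1.

In Design I, $\|g_k\|\ge\eta$ for $k\ge2$, and (3.2) gives $|g_{k+1}^Td_k|\le\tau|g_k^Td_k|$. Every block contains a Case i iteration. With $m=m(N)$, Lemma 3.2(d) yields
$$N\le(m+1)\Big(\frac{\log(j_0+m)}{2K}+O(1)\Big).$$
Since $m\le N$ and $m\to\infty$, we get $N\le m\log N/K$ for large $N$. This proves Theorem 3.1.

In Design II, all but three iterations of each block are level moves. These are in Case i and start with $\|g_k\|=1$. If $N$ belongs to block $j+1$ with $j\ge j_0$, then $N\ge l_j$. The number of other iterations up to $N$ is then at most $3j+4\le w(N)$. This proves Theorem 3.2. □

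**Remark** In Design I we have $\Theta\ge K$ and
$$\frac{\liminf\|g_k\|}{\limsup\|g_k\|}=\frac\eta2\ge\frac{\tau^4}6e^{-8\kappa\Theta}.$$
Since $K$ is arbitrary, the exponential dependence on $\Theta$ in (2.5) is of the correct form. We do not claim that the constants $3$ and $1/2$ there are optimal.

## 4 Conclusion

The main theorem of [10] has been strengthened in both its hypothesis and its conclusion.

(1) Under (A) or (B), Case i is needed only so often that $m(N)$ is not $O(N/\log N)$. No fixed multiple of $N/\log N$ suffices.

(2) Under (B), finitely many exceptions to Case i give square-summable gradients, and convergent iterates for KL objectives. No bound on the number of exceptions that tends to infinity ensures even $\|g_k\|\to0$.

(3) Our sharpness statements concern the counting function $m(N)$. They do not classify the individual index sets on which Case i forces $\liminf\|g_k\|=0$. We also do not know whether the threshold is lower for real analytic objectives.
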